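# Least Controller Order for the Passivation of a Class of Non-Affine Systems with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states a controller needs to passivate a fully actuated second-order system with unknown, non-affine dynamics. The controllers are locally Lipschitz, have bounded states, and measure the motion but not the external input. Passivity is required along all motions in a compact operating range. For every bounded, uniformly Lipschitz family of inverse dynamics, the least order equals the dimension of the span of their differences at zero state, modulo symmetric linear maps. For the usual Gaussian process models this dimension is infinite. We therefore also determine the smallest lack of passivity achievable with a given order and given noisy data. For every Lipschitz kernel and every fixed set of training inputs, it is a posterior standard deviation, up to constant factors in the order and in the bound, and the square root of a logarithm. It is attained by adapting the weights of kernel sections and posterior sample paths.

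## I. Introduction

Passive systems can be connected to unknown passive environments without creating energy. This makes passivation a basic step in telepresence and in physical human-robot interaction. For known control-affine systems, passivation by feedback is understood through the work of Byrnes, Isidori and Willems [2].

Beckers and Hirche [1] posed the problem for unknown systems that need not be affine in the input. Their static controller combines PD feedback with a Gaussian process (GP) model of the inverse dynamics. The closed loop is semi-passive [3], that is, passive outside a ball whose size depends on the model error. Inside the ball, the environment may still draw energy indefinitely. It is natural to ask whether a dynamic controller can prevent this, and how complex it has to be.

Adaptive control gives sufficient conditions. Gradient laws passivate systems with linearly parameterized uncertainty [4], [5]. Boffi, Tu and Slotine [6] extend gradient adaptation to reproducing kernel Hilbert spaces (RKHS) and bound the tracking error of random feature approximations. These results do not say whether other controllers could work with fewer states. Necessary conditions for the passivity of a single non-affine system appear in [7]. The lower bounds in [8], [9] concern data, time or regret rather than controller order.

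The closest converse results known to us concern output regulation: the internal model principle [10], the impossibility of finite-dimensional robust regulation in [11], and the need for a finite linear parameterization of linear time-varying internal models [12]. They neither treat passivity nor give the best error at a given order.

For the systems and controllers defined in Section II, this paper makes three contributions.

1. Theorem 1 gives the exact least order of a passivating controller for an arbitrary admissible family of plants. A linear parameterization at zero state turns out to be necessary, and a gradient law has the least possible order.
2. Theorem 2 gives nearly matching upper and lower bounds on the remaining lack of passivity, for every Lipschitz kernel and all fixed training inputs. The lower bound covers every learning method and every nonlinear adaptation law in the class, however large its gains.
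3. For Matérn kernels of smoothness $\nu>1$, with $n$ inputs, order $N\ge 2n$ and $m$ optimally placed samples, Corollary 1 gives the optimal rate up to the square root of a logarithm:
$$\min\left\{N^{-\frac12-\frac\nu n},\;N^{-\frac{n}{4\nu+2n}}\,m^{-\frac{\nu}{2\nu+n}}\right\}.$$

Section II introduces the setting. Section III contains the results and proofs, and Section IV applies them to the oscillator of [1].

## II. Preliminaries

*Notation.* The Euclidean norm is $|\cdot|$, the uniform norm is $\|\cdot\|_\infty$, and $\operatorname{dist}_1$ is the $\ell_1$ distance. The first unit vector of $\mathbb R^n$ is $e$.

### A. Considered class of systems

As in [1], consider
$$\dot x_1=x_2,\qquad \dot x_2=f(x,u),\qquad y=cx_1+x_2,\qquad c>0, \tag{1}$$
with $x_1,x_2,u\in\mathbb R^n$, and write $a=\dot x_2$. The operating range is $D=D_x\times A$. The sets $D_x\subset\mathbb R^{2n}$ and $A=-A\subset\mathbb R^n$ are compact convex neighborhoods of zero.

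**Assumption 1.** On $D$, the equation $a=f(x,u)$ is equivalent to $u=g_0(x,a)+h(x,a)$. The nominal model $g_0$ is known. The unknown $h$ belongs to a known nonempty family $\mathcal F$ of functions that are bounded by $L_0$ and $L_0$-Lipschitz.

This is the invertibility assumption of [1] together with a Lipschitz bound. Every such family describes actual plants if, for example, $g_0=2L_0a$.

A *motion* is a trajectory $x:[0,T]\to D_x$ with $x(0)=0$, $\dot x_1=x_2$ and measurable $\dot x_2=a\in A$.

**Definition 1.** A *controller of order* $N\ge0$ is a system
$$\dot z=\phi(z,x,a),\quad z(0)=z_0\in\mathbb R^N,\qquad u=g_0(x,a)+\kappa(z,x,a)+v, \tag{2}$$
where $v$ is the external input, $\phi$ and $\kappa$ are locally Lipschitz, and $z$ stays in one compact set $Z$ along all motions. Its *gain* $L$ is the least number such that $t\mapsto\kappa(z(t),x(t),b)$ is bounded by $L$ and $L$-Lipschitz, for all motions and all fixed $b\in A$.

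The gain is always finite. Up to a sign convention, the law of [1] has order zero. The closed loop satisfies
$$v=h(x,a)-\kappa(z,x,a). \tag{3}$$
Thus every motion is a closed-loop trajectory for the bounded input (3). The state $z$ depends on the motion, but not otherwise on $h$.

### B. Semi-passivity

The work supplied along a motion is $W_h=\int_0^Ty^\top v\,dt$.

**Definition 2.** The closed loop is *passive* if $W_h$ is bounded below over all motions. Its *leak* and its *generated power* are
$$\Delta^*=\inf\Big\{\rho\ge0: W_h+\rho\int_0^T|y|\,dt\text{ is bounded below}\Big\},$$
$$p^*=\inf\big\{p\ge0: W_h+pT\text{ is bounded below}\big\}.$$

The analysis in [1] rests on a storage function $V\ge0$ with
$$\dot V\le y^\top v-\lambda|x|^2+\bar\Delta|y|, \tag{4}$$
where $\lambda>0$ and $\bar\Delta$ bounds the model error. This gives strict semi-passivity with radius $\sqrt{1+c^2}\,\bar\Delta/\lambda$. It also gives
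$$\Delta^*\le\bar\Delta,\qquad p^*\le(1+c^2)\bar\Delta^2/(4\lambda).$$
A lower bound on the leak therefore applies to every certificate (4), whatever $V$ and $\lambda$ are. A positive leak means that unlimited energy can be extracted.

**Remark 1.** Definition 1 excludes dry friction and damping that grows without bound, which suppress the leak by locking the system. It also excludes measuring $v$. Definition 2 allows a finite initial energy that depends on the plant and the controller, and it puts no bandwidth limit on the environment. All results below refer to this setting.

### C. Gaussian Process Regression

The next assumption is used only for the results that involve data.

**Assumption 2.** The kernel $k$ on $D$ satisfies $k(\xi,\xi)\le1$ and $\|k(\cdot,\xi)-k(\cdot,\xi')\|_k\le L_k|\xi-\xi'|$. The family $\mathcal F$ consists of all $h$ whose components have RKHS norm at most $B>0$.

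We call such a kernel Lipschitz. The bounds in Assumption 1 then hold with $L_0=\sqrt nB\max\{1,L_k\}$.

The training inputs $\xi_1,\dots,\xi_m\in D$ are fixed, and $m=0$ is allowed. The outputs are $Y_i=h(\xi_i)+\varepsilon_i$ with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. A *design of order $N$* is a measurable, possibly randomized, map from data to controllers of order $N$.

For $N\ge1$, consider GP regression [13] with the scaled prior covariance $B^2k/N$. The posterior covariance $k_N$ is the reproducing kernel of the space $H_N$ with norm
$$\|\varphi\|_N^2=\frac N{B^2}\|\varphi\|_k^2+\frac1{\sigma^2}\sum_{i=1}^m\varphi(\xi_i)^2. \tag{5}$$
The posterior mean is $\sigma^{-2}\sum_iY_i\,k_N(\cdot,\xi_i)$. With $\chi_a=k_N(\cdot,(0,a))$, define
$$s_N=\inf_{P\subset A,\ |P|\le N}\ \max_{a\in A}\ \operatorname{dist}_{H_N}\big(\chi_a,\operatorname{span}\{\chi_b:b\in P\}\big). \tag{6}$$

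In words, $s_N$ is the largest posterior standard deviation on $\{0\}\times A$ after $N$ further, ideally placed, noise-free observations. It does not depend on the training outputs, and $s_N\le B$. The distance in (6) equals
$$\sup\{\varphi(0,a):\|\varphi\|_N\le1,\ \varphi=0\text{ on }\{0\}\times P\}. \tag{7}$$
Moreover, $s_N=0$ exactly when the $\chi_a$ span at most $N$ dimensions.

## III. Main Result

Below, $C$ denotes constants that depend only on $n,c,D,L_0,B,L_k$ and, where it occurs, the failure probability $\delta$. They do not depend on $N$, $\sigma$ or the data.

### A. Model error

An adaptive controller needs only regressors whose span passes close to the unknown function. The correct weights need not be known. The following lemma uses this freedom through a random subspace argument from the theory of Kolmogorov widths [14], [15]. See [16] for the resulting square-root gain in an RKHS, and [6] for random regressors in adaptive control.

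**Lemma 1.** *Let Assumption 2 hold, and let $s=s_N>0$ and $\delta\in(0,1)$. Let $\hat h$ be the posterior mean restricted to $\{0\}\times A$. There is a random continuous map $\Psi:A\to\mathbb R^{n\times2nN}$, chosen without knowledge of $h$, such that for each $h\in\mathcal F$, with probability at least $1-\delta$,*
$$\min_\theta\|h(0,\cdot)-\hat h-\Psi\theta\|_\infty\le Cs\sqrt{\log(3B/s)}. \tag{8}$$

*Proof.* Choose $P$ for which the maximum in (6) is at most $2s$. Let $\psi_a$ be the component of $\chi_a$ orthogonal to all $\chi_b$, $b\in P$. Then
$$\|\psi_a\|_N\le2s,\qquad\|\psi_a-\psi_{a'}\|_N\le BL_k|a-a'|.$$
Call a centered Gaussian process on $A$ *small* if the standard deviations of its values and increments obey these two bounds. By Dudley's inequality [17], a small process $G$ has a continuous version, and
$$\mathbb E\|G\|_\infty\le 2s+C\int_0^{4s}\sqrt{\log(1+CB/t)}\,dt\le Cs\sqrt{\log(3B/s)}. \tag{9}$$

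Let $\zeta_1,\dots,\zeta_N$ be independent isonormal processes on $H_N$. For each component of $h$, use the regressors $a\mapsto\chi_b(0,a)$, $b\in P$, and $a\mapsto\zeta_l(\psi_a)$, $l\le N$. The latter are centered posterior sample paths, conditioned to vanish on $P$.

Fix a component $\varphi$ of $h$, with posterior mean $\hat\varphi$ and scalar noise $\varepsilon_i$. Write $\varphi-\hat\varphi=r-\eta$ with $\eta=\sigma^{-2}\sum_i\varepsilon_ik_N(\cdot,\xi_i)$. By (5), for all $\psi\in H_N$,
$$\langle r,\psi\rangle_N=NB^{-2}\langle\varphi,\psi\rangle_k,\qquad\operatorname{Var}\langle\eta,\psi\rangle_N\le\|\psi\|_N^2.$$
In particular, $r$ is deterministic and $\|r\|_N\le\sqrt N$. Modulo the first group of regressors, the error at $(0,a)$ is $\langle r,\psi_a\rangle_N-\langle\eta,\psi_a\rangle_N$. The second term is a small process.

If $r\ne0$, set $\beta_l=\zeta_l(r/\|r\|_N)$ and $\theta_l=\|r\|_N\beta_l/|\beta|^2$. Let $\psi_a^\perp$ be the component of $\psi_a$ orthogonal to $r$. Then
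$$\sum_l\theta_l\zeta_l(\psi_a)-\langle r,\psi_a\rangle_N=\frac{\|r\|_N}{|\beta|}\sum_l\frac{\beta_l}{|\beta|}\zeta_l(\psi_a^\perp).$$
The processes $\zeta_l(\psi_a^\perp)$ are independent of $\beta$, so the last sum is a small process. Chernoff's bound gives $\Pr(|\beta|^2\le tN)\le\sqrt{3t}$ for $t\le1/3$. Hence $\|r\|_N/|\beta|\le C$ except with probability $\delta/(3n)$. Markov's inequality applied to (9) and a union bound over the components give (8). ∎

### B. Passivation

The sufficient condition uses the classical gradient law [4], [5] with a projection.

**Lemma 2.** *Let Assumption 1 hold. Let $\hat h_\theta=\hat h+\Psi\theta$, where $\hat h$ and $\Psi$ are Lipschitz on $A$. Let $\Theta\subset\mathbb R^N$ be nonempty, compact and convex, with nearest-point projection $\Pi$. Suppose that every $\hat h_\theta$, $\theta\in\Theta$, is bounded by $L_1\ge L_0$ and is $L_1$-Lipschitz. Put $\gamma=(1+\|\Psi\|_\infty^2)^{-1}$ and*
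$$\dot z=-\gamma\Psi(a)^\top y-(z-\Pi z),\quad z_0\in\Theta,\qquad \kappa=\hat h_{\Pi z}(a)-\mu(a+2cx_2+c^2x_1). \tag{10}$$
*For $\mu$ large enough in terms of $c$ and $L_1$, this is a controller of order $N$ whose gain is bounded in terms of $\mu,L_1,c,D$. It satisfies (4) with $\lambda=1$ for every $h\in\mathcal F$ such that*
$$\max_{a\in A}|h(0,a)-\hat h_\theta(a)-Sa|\le\bar\Delta$$
*for some $\theta\in\Theta$ and some $S=S^\top$ with $\|S\|\le L_1$.*

*Proof.* Let $q=\gamma\|\Psi\|_\infty\max_{D_x}|y|$. The distance $d$ from $z$ to $\Theta$ satisfies $\dot d\le q-d$. Hence $d\le q$ and $|\dot z|\le2q$. This bounds the state and, since $\gamma\|\Psi\|_\infty^2\le1$, the gain.

The function $U(z)=\frac12|z-\theta|^2-\frac12|z-\Pi z|^2$ is nonnegative and has gradient $\Pi z-\theta$. Since $(\Pi z-\theta)^\top(z-\Pi z)\ge0$,
$$\gamma^{-1}\dot U\le y^\top\Psi(a)(\theta-\Pi z).$$
By (3),
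$$v=\mu(\dot y+cy)+Sa+\Psi(a)(\theta-\Pi z)+w,\qquad|w|\le\bar\Delta+L_0|x|.$$
Take
$$V=\tfrac12y^\top(\mu I+S)y+\mu c^2|x_1|^2+\gamma^{-1}U(z).$$
Using $a=\dot y-cx_2$, we obtain
$$y^\top v-\dot V\ge\mu c\,(|x_2|^2+c^2|x_1|^2)-(1+c)L_1|x||y|-\bar\Delta|y|.$$
For large $\mu$, we have $V\ge0$ and (4) follows. ∎

**Remark 2.** The algebraic loop in (10) is well posed. Extend $\Psi$ and $\tilde h=h-\hat h_{\Pi z}$ beyond $D$ by projecting $(x,a)$ onto $D$. Then (3) reads
$$a+2cx_2+c^2x_1=(v-\tilde h)/\mu.$$
For $\mu>2L_1$, the contraction principle gives a unique $a$, Lipschitz in $(z,x,v)$. The left side is a stable linear system and $|\tilde h|\le2L_1$. So for any prescribed bound on $v$, a large $\mu$ keeps all trajectories that start at rest inside $D$.

The converse is an internal model principle for passivity. It uses no storage function.

**Lemma 3.** *If a controller renders a plant with Lipschitz $h$ passive, then there are $z^*\in Z$ and $S=S^\top$ such that*
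$$\kappa(z^*,0,a)=h(0,a)-Sa\qquad\text{for all }a\in A.$$

*Proof.* **Step 1: a state of least energy.** Call a motion a *cycle* if $x(T)=0$. The infimum of $W_h$ over cycles is finite. Take a minimizing sequence whose final controller states converge to some $z^*$. Append any fixed cycle to this sequence and use continuous dependence on the initial state. It follows that every cycle started with $z=z^*$ has nonnegative work and keeps $z$ in $Z$. Put $G(a)=h(0,a)-\kappa(z^*,0,a)$.

**Step 2: fast cycles.** A *loop* is a Lipschitz path $w:[0,T]\to\mathbb R^n$ with $w(0)=w(T)=0$ and $\dot w\in A$. Define
$$I(w)=\int w\,dt,\qquad\Lambda(w)=\int w^\top G(\dot w)\,dt.$$
The pair $(I,\Lambda)$ is additive under concatenation. It is multiplied by $\epsilon^2$ under $w\mapsto\epsilon w(\cdot/\epsilon)$, and by $-1$ under $w\mapsto-w(T-\cdot)$. The attainable pairs therefore form a linear space.

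If $I(w)=0$, then $x_2=\epsilon w(t/\epsilon)$ defines a cycle for small $\epsilon$. Along it, $x_1=O(\epsilon^2)$ and $z=z^*+O(\epsilon)$, so its work is $\epsilon^2\Lambda(w)+O(\epsilon^3)$. Hence $\Lambda(w)\ge0$, and the reversed loop gives $\Lambda(w)=0$. Consequently $\Lambda=b^\top I$ for some $b\in\mathbb R^n$.

With $F=G-b$, we have $\int w^\top F(\dot w)\,dt=0$ for all loops. The same holds for closed paths with any base point, because they can be inserted into a loop. Translating a closed path gives $\int F(\dot w)\,dt=0$. For polygons, this says
$$t_i\ge0,\quad\sum t_ia_i=0\quad\Longrightarrow\quad\sum t_iF(a_i)=0.$$
Since $A=-A$, the map $F$ is odd, so the implication holds for all real $t_i$. Thus $F(a)=Sa$ for a matrix $S$. Circles in the coordinate planes give $S=S^\top$.

**Step 3: small cycles of fixed duration.** Let $z^*(t)$ be the controller trajectory from $z^*$ with $x\equiv0$. The function $b(t)=h(0,0)-\kappa(z^*(t),0,0)$ is continuous and bounded, and $b(0)=b$. For $q\in C_c^\infty((0,\infty);\mathbb R^n)$, the cycle $x_1=\epsilon q$ has work
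$$\epsilon\int(\dot q+cq)^\top b(t)\,dt+O(\epsilon^2).$$
Both signs of $\epsilon$ are allowed, so the integral vanishes. Hence $b(t)=\exp(ct)\,b$, and boundedness forces $b=0$. ∎

Let $\mathcal S$ be the space of maps $a\mapsto Sa$ with $S=S^\top$. In the quotient space $C(A;\mathbb R^n)/\mathcal S$, define
$$d(\mathcal F)=\dim\operatorname{span}\{h(0,\cdot)-h'(0,\cdot):h,h'\in\mathcal F\}.$$

**Theorem 1.** *Under Assumption 1, a single controller of order $N$ renders all plants in $\mathcal F$ passive if and only if $N\ge d(\mathcal F)$. In that case, (4) can be achieved with $\bar\Delta=0$.*

*Proof.* Suppose $d=d(\mathcal F)\le N$. Take $\hat h=h^0(0,\cdot)$ for some $h^0\in\mathcal F$. Let the columns of $\Psi$ be $d$ differences that form a basis modulo $\mathcal S$. Every $h(0,\cdot)$ has a unique representation $\hat h+\Psi\theta+Sa$. The pairs $(\theta,S)$ are bounded because $\mathcal F$ is bounded. Apply Lemma 2 with a large ball $\Theta$ and $\bar\Delta=0$, and add $N-d$ constant states.

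Conversely, suppose that a controller of order $N<d(\mathcal F)$ passivates $\mathcal F$. For a fixed motion, $W_h$ is affine in $h$. The controller therefore passivates the convex hull of $\mathcal F$ as well.

Choose $N+2$ functions $h(0,\cdot)$ that are affinely independent modulo $\mathcal S$. There is a bounded linear map $\mathcal T:C(A;\mathbb R^n)\to\mathbb R^{N+1}$ that vanishes on $\mathcal S$ and sends them to the vertices of a simplex. By Lemma 3, the image of
$$Z\ni z\mapsto \mathcal T\kappa(z,0,\cdot)$$
contains this simplex. But a Lipschitz image of a subset of $\mathbb R^N$ has measure zero in $\mathbb R^{N+1}$, a contradiction. ∎

**Remark 3.** For control-affine systems, $h(0,a)=Ka+b$. If $(K,b)$ ranges over a bounded open set, the least order is $n(n+1)/2$. If $K$ is known to be symmetric, as for Lagrangian systems, the least order is $n$, and the states in (10) are limited integrators. Higher orders are needed only because of non-affine inputs.

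### C. Optimal use of states and data

When $N<d(\mathcal F)$, we ask how small the leak can be. Lemma 3 cannot answer this, because a curve with a large Lipschitz constant can pass close to every plant. We show instead that the environment can hide from the controller. It switches rapidly between accelerations and chooses the duty cycles so that the controller state evolves in the same way for every plant.

We use the chattering lemma [18]. Given finitely many $b_j\in A$ and measurable probability weights $\pi_j(t)$, there are accelerations with values in $\{b_j\}$ whose indicator functions converge weakly to the $\pi_j$. On bounded time intervals, the corresponding $x$, $z$ and work converge uniformly to the solutions of the equations averaged with these weights.

Fix $\alpha>0$ with $3\alpha e\in A$. Let $x^\epsilon$ be given by
$$x_1^\epsilon(t)=\alpha\epsilon^2\big(1-\cos(t/\epsilon)\big)e,$$
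with output $y^\epsilon=\alpha\epsilon\sin(t/\epsilon)e+cx_1^\epsilon$. For $0<\epsilon\le\epsilon_0(c,D)$, it stays in the interior of $D_x$, and
$$\int_0^T|y^\epsilon|\,dt\ge\alpha\epsilon T/2\qquad\text{for }T\in2\pi\epsilon\,\mathbb N. \tag{11}$$

**Lemma 4.** *Let Assumption 1 hold. Fix a controller of order $N$ and gain $L$, points $a_1,\dots,a_M\in A$, and $0<\epsilon\le\epsilon_0$. There are subspaces $E_t\subset\mathbb R^M$ of dimension at most $N+n+2$, independent of $h$, with the following property. For all $h\in\mathcal F$ and $T\in2\pi\epsilon\,\mathbb N$, some sequence of motions converges uniformly to $x^\epsilon$ on $[0,T]$ and satisfies*
$$\lim W_h\le-\frac1{3M}\int_0^T|y^\epsilon|\operatorname{dist}_1(\mathbf h,E_t)\,dt+C(1+L)\epsilon^2T, \tag{12}$$
*where $\mathbf h=(e^\top h(0,a_i))_{i\le M}$.*

*Proof.* Give weight $1/(3M)$ to each $a_i$, weight $1/3$ to $-M^{-1}\sum a_i$, and weights $(1\pm\cos(t/\epsilon))/6$ to $\pm3\alpha e$. Denote these points and weights by $b_j$ and $\pi_j(t)$. The averaged motion is $x^\epsilon$. Let $z(t)$ be the averaged controller state. By the chattering lemma, it stays in $Z$ and inherits the gain bound.

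The functions
$$G_j(t)=e^\top\big[h(x^\epsilon,b_j)-\kappa(z,x^\epsilon,b_j)\big]$$
are bounded by $C(1+L)$ and are $C(1+L)$-Lipschitz. The averaged power is $e^\top y^\epsilon\sum_j\pi_jG_j$. On each period, freeze the $G_j$ and drop the term $cx_1^\epsilon$ from $y^\epsilon$. This changes the power by at most $C(1+L)\epsilon^2$. The remainder integrates to zero, because $\int\sin(t/\epsilon)\pi_j(t)\,dt=0$ over a period. So the averaged work is at most $C(1+L)\epsilon^2T$.

Let $E_t$ be spanned by the vectors of values at $a_1,\dots,a_M$ of the following functions of $a$:

- the constant $1$ and the $n$ coordinates of $a$;
- the $N$ coordinates of $\phi(z(t),x^\epsilon(t),a)$;
- the function $e^\top\kappa(z(t),x^\epsilon(t),a)$.

Now change the weight of $a_i$ to $(1+\lambda_i(t))/(3M)$, where $\lambda(t)\in[-1,1]^M\cap E_t^\perp$. The weights remain a probability vector, and the pair $(x^\epsilon,z)$ still solves the averaged equations. The averaged power changes by
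$$\frac{e^\top y^\epsilon}{3M}\sum_i\lambda_i\,e^\top h(x^\epsilon,a_i)=\frac{e^\top y^\epsilon}{3M}\lambda^\top\mathbf h+O(\epsilon^2).$$
By $\ell_1$–$\ell_\infty$ duality, $\lambda^\top\mathbf h$ attains both values $\pm\operatorname{dist}_1(\mathbf h,E_t)$. Choose the sign opposite to that of $e^\top y^\epsilon$. The constraint set is compact and has closed graph in $t$, so the choice can be made measurable. The chattering lemma gives (12). ∎

The next lemma shows that the data cannot steer these subspaces toward the true plant. It combines the classical choice of points of maximal volume with the hypercube method of nonparametric statistics [19].

**Lemma 5.** *Let Assumption 2 hold, let $M\ge300$ be a multiple of $100$, and let $s=s_M>0$. There are points $a_1,\dots,a_M\in A$ and functions $h^\omega$, $\omega\in\{\pm1\}^M$, with $h^\omega(0,a_i)=s\omega_ie/20$, such that the following holds. Let $\omega$ be uniform and let the data come from $h^\omega$. Then $\Pr(h^\omega\notin\mathcal F)\le1/400$. Moreover, every subspace $E\subset\mathbb R^M$ of dimension at most $M/100$, chosen from the data and independent randomness, satisfies*
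$$\Pr\big(\operatorname{dist}_1(\omega,E)\le M/4\big)\le0.06.$$

*Proof.* Work in $H_M$. Choose the $a_i$ to maximize the Gram determinant of $\chi_{a_1},\dots,\chi_{a_M}$. The maximum is positive because $s>0$. By maximality, $\chi_{a_i}$ is at least as far as any other $\chi_a$ from the span of the remaining $M-1$ vectors. This distance is therefore at least $s$. So the biorthogonal functions $\varphi_i$ satisfy
$$\varphi_i(0,a_j)=\delta_{ij},\qquad\|\varphi_i\|_M\le1/s.$$
Set $h^\omega=\frac s{20}\sum_i\omega_i\varphi_i\,e$. Then $\mathbb E\|e^\top h^\omega\|_M^2\le M/400$. By (5),
$$\mathbb E\|e^\top h^\omega\|_k^2\le\frac{B^2}{400},\qquad\frac1{2\sigma^2}\,\mathbb E\sum_j|h^\omega(\xi_j)|^2\le\frac M{800}. \tag{13}$$
The first inequality proves the first claim.

Let $\mathbb Q$ be the law under which $\omega$ is uniform and the data are pure noise. The second inequality in (13) bounds the relative entropy of the true joint law with respect to $\mathbb Q$. Under $\mathbb Q$, the vector $\omega$ and the subspace $E$ are independent.

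Give zero the sign $+1$. The sign patterns of an $r$-dimensional subspace have VC dimension at most $r$. By Sauer's lemma [17], $E$ has at most
$$\exp\big((1+\log100)M/100\big)\le\exp(M/16)$$
sign patterns. If $\operatorname{dist}_1(\omega,E)\le M/4$, then $\omega$ differs from one of them in at most $M/4$ places. For a fixed pattern, Hoeffding's inequality bounds the probability of this by $\exp(-M/8)$. Hence the event has $\mathbb Q$-probability at most $\exp(-M/16)$.

By data processing for relative entropy, its true probability is at most
$$\frac{M/800+\log2}{M/16}\le0.06.\qquad∎$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, fix arbitrary training inputs, and define $s_N$ by (6).*

*(a) For every $N\ge1$ and $\delta\in(0,1)$, there is a design of order $2nN$ and gain at most $C$ with the following property. For each $h\in\mathcal F$, with probability at least $1-\delta$, the closed loop satisfies (4) with $\lambda=1$ and*
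$$\bar\Delta=Cs_N\sqrt{\log(3B/s_N)},$$
*where $\bar\Delta=0$ if $s_N=0$. In particular, $\Delta^*\le\bar\Delta$ and $p^*\le C\bar\Delta^2$.*

*(b) Let $N\ge0$ and $M=100(N+n+2)$. For every design of order $N$, there is an $h\in\mathcal F$ such that, with probability at least $4/5$,*
$$\Delta^*\ge\frac{s_M}{1000}\qquad\text{and}\qquad p^*\ge\frac{s_M^2}{C(1+L)},$$
*where $L$ is the gain of the resulting controller.*

*Proof.* (a) If $s_N=0$, the functions $h(0,\cdot)$ span at most $nN$ dimensions. Apply Lemma 2 with $\hat h=0$, a basis of this span as $\Psi$, and the closure of their coefficient set as $\Theta$. Pad with constant states.

Otherwise take $\hat h$ and $\Psi$ from Lemma 1, and let $\Delta$ be the right side of (8). Note that $\Delta\le C$. Restrict $\theta$ to the orthogonal complement of $\{\theta:\Psi\theta\equiv0\}$. Let $\Theta$ consist of those $\theta$ for which $\hat h+\Psi\theta$ is uniformly within $\Delta$ of some $L_0$-Lipschitz function bounded by $L_0$. This set is compact and convex. If it is empty, then (8) has failed, and we use the zero model.

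Let $\mathcal M\varphi(a)$ be the mean of $\varphi\circ\operatorname{proj}_A$ over the ball of radius $\tau=\Delta/L_0$ around $a$. This operator does not increase uniform norms, and
$$\operatorname{Lip}\mathcal M\varphi\le\min\{\operatorname{Lip}\varphi,\ n\|\varphi\|_\infty/\tau\},\qquad\|\varphi-\mathcal M\varphi\|_\infty\le\tau\operatorname{Lip}\varphi.$$
Thus the models $\mathcal M\hat h+(\mathcal M\Psi)\theta$, $\theta\in\Theta$, are bounded by $L_0+\Delta$ and are $(n+1)L_0$-Lipschitz. On the event (8), one of them is within $2\Delta$ of $h(0,\cdot)$. Lemma 2 proves (a).

(b) We may assume $s=s_M>0$. Draw $h^\omega$ and the data as in Lemma 5, and apply the design. Put $\epsilon=c_1s/(1+L)$, where the constant $c_1\le\epsilon_0/B$ is fixed below. Lemma 4 gives subspaces $E_t$ of dimension at most $M/100$. They depend on $\omega$ only through the data.

Let $J_K$ be the fraction of the first $K$ periods, weighted by $|y^\epsilon|$, during which $\operatorname{dist}_1(\omega,E_t)>M/4$. Drawing $t$ with this weight and applying Lemma 5 to $E_t$ gives $\mathbb EJ_K\ge0.94$. By the reverse Fatou lemma, $J=\limsup_KJ_K$ also has mean at least $0.94$. Hence $\Pr(J<1/2)\le0.12$, and
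$$\Pr(h^\omega\in\mathcal F,\ J\ge1/2)>4/5.$$
So there is a fixed $\omega$ with $h^\omega\in\mathcal F$ for which $J\ge1/2$ has probability at least $4/5$.

On this event, $J_K\ge0.4$ for infinitely many $K$. For the corresponding $T$, insert $\mathbf h=s\omega/20$ into (12) and use (11). This gives
$$\lim W_h\le\Big(-\frac s{600}+\frac{2Cc_1s}{\alpha}\Big)\int_0^T|y^\epsilon|\,dt\le-\frac s{1000}\int_0^T|y^\epsilon|\,dt$$
once $c_1$ is small enough. Letting $T\to\infty$ and using (11) again yields $\Delta^*\ge s/1000$ and $p^*\ge s\alpha\epsilon/2000$. ∎

**Remark 4.** For squared exponential and Matérn kernels, all $s_M$ are positive. No design of a given finite order then achieves passivity with high probability for all plants, whatever the amount of data. Larger gains may reduce the generated power, but they do not change the bound on the leak.

**Corollary 1.** *In Theorem 2, let $k$ be a Matérn kernel of smoothness $\nu>1$ on $\mathbb R^{3n}$, restricted to $D$. For $m,N\ge1$, the infimum of $s_N$ over $m$ training inputs is comparable to*
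$$R(m,N)=\min\left\{N^{-\frac12-\frac\nu n},\;N^{-\frac{n}{4\nu+2n}}\,m^{-\frac{\nu}{2\nu+n}}\right\}.$$
*For $N\ge2n$ and $0<\delta<4/5$, the least leak that can be guaranteed with probability $1-\delta$ for each plant, using order $N$ and $m$ preselected training inputs, lies between $R/C$ and $CR\sqrt{\log(m+N)}$. Here the constants also depend on $k$ and $\sigma$.*

*Proof.* Put $J=\max\{N,(m/N)^{n/(2\nu+n)}\}$, so that $R=N^{-1/2}J^{-\nu/n}$. Up to equivalence of norms, the RKHS is the restriction of the Sobolev space $H^{\nu+3n/2}(\mathbb R^{3n})$.

For the lower bound, take $2\lceil J\rceil$ disjoint balls centered on $\{0\}\times A$, with radius comparable to $J^{-1/n}$. For any $P$ with $|P|\le N$, one of them misses $\{0\}\times P$ and contains at most $m/J$ training inputs. A rescaled smooth bump $\varphi$ of height one on this ball satisfies
$$\|\varphi\|_N^2\le C(NJ^{2\nu/n}+m/J)\le CNJ^{2\nu/n}.$$
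By (7), $s_N\ge R/C$.

For the upper bound, the trace of the RKHS on $\{0\}\times A$ embeds in $H^{\nu+n/2}(A)$. The sampling inequality of [20] gives a set $\Gamma\subset A$ with $1\le|\Gamma|\le J$ and
$$\max_A|\varphi(0,\cdot)|\le C\Big(J^{-\nu/n}\|\varphi\|_k+\max_\Gamma|\varphi(0,\cdot)|\Big).$$
For $\|\varphi\|_N\le1$, the first term is at most $CR$. If $J=N$, take $P=\Gamma$, and the second term vanishes. Otherwise $J\le m$, and we sample each point of $\{0\}\times\Gamma$ at least $m/(2J)$ times. By (5), the second term is then at most $C\sqrt{J/m}=CR$.

The last claim follows from Theorem 2, because changing $N$ by a constant factor changes $R$ by at most a constant factor. ∎

The two regimes meet at $m=N^{2+2\nu/n}$. Below this sample size, training data do not improve the rate of a controller of order $N$. Above it, both data and states do.

## IV. Example

Consider the modified Duffing oscillator of [1], written with general parameters as
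$$\dot x_2=\vartheta_4\operatorname{sign}(u)|u|^{1/q}-\vartheta_1x_2-\vartheta_2x_1-\vartheta_3x_1^3+\vartheta_0.$$
In [1], $q=3$ and $\vartheta_0=\vartheta_4=1$. With $g_0=0$ and $q=3$,
$$h(0,a)=\vartheta_4^{-3}\big(a^3-3\vartheta_0a^2+3\vartheta_0^2a-\vartheta_0^3\big).$$
Let the unknown parameters vary independently in small intervals around the values in [1]. Since $\mathcal S$ is spanned by $a$, Theorem 1 gives the following exact orders.

| Unknown parameters | Least order | Regressors in (10) |
|---|---|---|
| $\vartheta_1,\vartheta_2,\vartheta_3$ | $0$ | none |
| $\vartheta_0,\dots,\vartheta_3$ | $2$ | $1,\ a^2$ |
| $\vartheta_0,\dots,\vartheta_4$ | $3$ | $1,\ a^2,\ a^3$ |
| $q$ alone | $\infty$ | no finite set |

The last row holds because the functions $-(1-a)^q$ are linearly independent near $a=0$. Thus one integrator cannot handle an unknown constant force in this system. A single unknown exponent already rules out passivation by every controller of Definition 1.

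## Conclusion

For Lipschitz controllers with bounded states that measure only the motion, the least order for passivation is the dimension of the uncertainty in the inverse dynamics at zero state, modulo symmetric linear maps. For an RKHS ball with fixed training inputs, a single posterior standard deviation describes what a given order can achieve, and a gradient law built from the GP posterior is nearly optimal. The logarithmic gap in Theorem 2, sequentially chosen training inputs, and controllers with a force sensor are not settled here.

## References

[1] T. Beckers and S. Hirche, "Gaussian process based passivation of a class of nonlinear systems with unknown dynamics," arXiv:1811.06648, 2018.

[2] C. I. Byrnes, A. Isidori, and J. C. Willems, "Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

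[3] A. Yu. Pogromsky, "Passivity based design of synchronizing systems," *Int. J. Bifurcation and Chaos*, vol. 8, 1998.

[4] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robotics Research*, vol. 6, 1987.

[5] M. M. Seron, D. J. Hill, and A. L. Fradkov, "Adaptive passification of nonlinear systems," in *Proc. IEEE CDC*, 1994.

[6] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: theory and randomized algorithms," *J. Mach. Learn. Res.*, vol. 23, 2022.

[7] H. Sira-Ramírez and E. M. Navarro-López, "On the passivity of general nonlinear systems," in *Proc. MTNS*, 2000.

[8] M. Raginsky, "Divergence-based characterization of fundamental limitations of adaptive dynamical systems," arXiv:1010.2286, 2010.

[9] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," arXiv:2205.14035, 2022.

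[10] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[11] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[12] J. Zha and Z. Zhang, "Robust output regulation of uncertain linear time-varying systems," arXiv:2601.17464, 2026.

[13] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[14] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR Izv.*, vol. 11, 1977.

[15] A. Pajor and N. Tomczak-Jaegermann, "Subspaces of small codimension of finite-dimensional Banach spaces," *Proc. Amer. Math. Soc.*, vol. 97, 1986.

[16] I. Steinwart, "A short note on the comparison of interpolation widths, entropy numbers, and Kolmogorov widths," arXiv:1606.05500, 2016.

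[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] H. Wendland and C. Rieger, "Approximate interpolation with applications to selecting smoothing parameters," *Numer. Math.*, vol. 101, 2005.
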